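\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\bs{\boldsymbol}
\def\mr{\mathrm}
\def\jj{\mathrm{j}}
\def\TT{\mathbb T}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Super Resolution with Co-prime Arrays:\\ A Minimax Viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a co-prime array with $2M+N-1$ sensors can estimate the directions of arrival of $K$ uncorrelated sources from $T$ snapshots. The error is measured as in the super resolution theorem of Tan, Eldar and Nehorai, by the $L_1$ distance between the true and estimated spectra at a resolution $\rho$ times finer than that of the virtual array. Let $p$ be the source power and $\sigma^2$ the noise power. For large arrays with at least a constant multiple as many sources as sensors, and unless the signal to noise ratio is extremely low, we show that the minimax relative error is $\min\{1,\rho\sqrt{(K+\sigma^2/p)/T}\}$ up to constant factors. At moderate noise levels this lowers the snapshot requirement of the earlier theorem from order $\rho^4MNK^2$ to order $\rho^2K$, and no method can lower it further. The upper bound is attained by a semidefinite program followed by local averaging. It uses neither the noise power nor an error tolerance, and it allows almost twice as many sources as the earlier theorem. The lower bound comes from an identity between four steering vectors of the array. We also show that source number detection is harder than spectrum estimation. It requires order $\min(K,M)\min(K,N)$ snapshots even without noise, and this number suffices up to a logarithm.
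\end{abstract}

\section{Introduction}
Sparse linear arrays can locate more uncorrelated sources than they have sensors, because the correlations between sensors act as the outputs of a much longer virtual array. For the co-prime array \cite{coprime,comusic}, $2M+N-1$ sensors produce all lags up to $MN$. These correlations have to be estimated from a finite number $T$ of snapshots. The question of this paper is how many snapshots direction of arrival (DOA) estimation with this array requires.

Tan, Eldar and Nehorai \cite{TEN} gave a gridless guarantee by applying the theory of super resolution \cite{SuperRes,SuperNoise} to the virtual array. Their analysis covers up to $MN/2$ sources whose normalized directions are $2/(MN)$ apart. Their Theorem III.2 states that total variation minimization with tolerance $\epsilon$ recovers the spectrum $s$ with
\begin{equation}\label{eq:TEN}
\|K_h*(s_{\mr{opt}}-s)\|_{L_1}\le C\rho^2\epsilon,\qquad \rho=\frac{f_h}{MN},
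\end{equation}
where $K_h$ is the Fej\'er kernel with cut-off $f_h$. For $K\ge2$ sources of power $p$, their probability estimate is informative only when $\epsilon$ is at least of order $K^2p\sqrt{MN/T}$. Making \eqref{eq:TEN} small compared with the total power $Kp$ therefore takes order $\rho^4MNK^2$ snapshots.

Later work has followed two lines. The first gives sufficient conditions. On a grid, a number of snapshots quadratic in the number of sensors suffices for support recovery \cite{QP19}. Coarray ESPRIT is analyzed in \cite{Sarangi} for a bounded number of sources, and in \cite{YW} with the emphasis on $T$ and the noise power. Eldar, Li, Musco and Musco \cite{ELMM} estimate an $n\times n$ Toeplitz covariance of rank $K$ in spectral norm from a sparse ruler with $\min(K^2,n)$ snapshots, up to logarithms. The second line gives necessary conditions. The lower bound of \cite{ELMM} for that covariance problem is of order $K$. The Cram\'er--Rao bounds of \cite{LV,WN} show that the error can stay positive as the noise vanishes, but they concern unbiased estimation of a given scene. To our knowledge, the minimax error of DOA estimation with a co-prime array has not been determined as a function of $K$, $M$ and $N$.

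We determine it for the error criterion in \eqref{eq:TEN}. Under the conditions of Corollary \ref{cor:main}, with noise power $\sigma^2$,
\begin{equation}\label{eq:headline}
\inf_{\hat s}\sup_s\EE\|K_h*(\hat s-s)\|_{L_1}\asymp Kp\,\min\Big\{1,\ \rho\sqrt{\frac{K+\sigma^2/p}{T}}\Big\}.
\end{equation}
For $\sigma^2\le Kp$ this is smaller than \eqref{eq:TEN} by a factor of order $\rho\sqrt{MNK}$. At fixed $\rho$ it calls for order $K$ snapshots, with no logarithm, where the spectral norm bound of \cite{ELMM} calls for $\min(K^2,MN)\log(MN)$. The upper bound holds at separation $\kappa/(MN)$ for every $\kappa>1$, and the noise power need not be known.

The upper bound builds on known ideas. Local error control by dual polynomials appears in \cite{SuperNoise,FG}, stability from positivity in \cite{MC,Morg}, and Lipschitz dependence of separated spikes on their Fourier data in \cite{HK}. Our program is a relative of the square-root lasso \cite{BCW}; another tuning-free gridless method is given in \cite{YXZ}. The main new ingredient is the lower bound. It shows that well separated sources can act as strong interference in chosen beams of both subarrays, and that no processing can cancel this interference.

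The same construction applies to source number detection, which \cite{TEN} treats by simulation. Counting the sources needs order $\min(K,M)\min(K,N)$ snapshots, even without noise. So the quadratic growth in $K$ found in earlier sufficient conditions is real when every source must be found, and avoidable when the total error is what matters.

Section \ref{sec:model} fixes the model. Section \ref{sec:upper} describes the estimator and bounds its error. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:count} treats source number detection. Four lemmas are proved in the Appendix.

Bold letters denote vectors, matrices and operators, and $\bs A^*$ is the conjugate transpose. We write $\|\bs A\|$ and $\|\bs A\|_F$ for the spectral and Frobenius norms. The norm $\|\bs g\|_{(m)}$ is the sum of the $m$ largest absolute values of the entries of $\bs g$. For a random variable, $[\xi]_q=(\EE|\xi|^q)^{1/q}$. A function on $\RR$ is band-limited to $I$ if it is composed of the exponentials $e^{\jj2\pi\xi u}$ with $\xi\in I$. The positive constants $c,C$ may change from line to line. They depend only on $\kappa$ in upper bounds and are absolute in lower bounds. The symbol $\asymp$ means equality up to such constants.

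\section{Signal Model and Co-Prime Arrays}\label{sec:model}
Let $M,N\ge2$ be co-prime and put $n=MN$. The sensors are at the positions $ld$ with $l\in\mathcal S_1\cup\mathcal S_2$, where
$$\mathcal S_1=\{0,M,\dots,(N-1)M\},\qquad \mathcal S_2=\{0,N,\dots,(2M-1)N\}.$$
We take $d=\lambda/2$, where $\lambda$ is the wavelength; the upper bounds also hold for smaller $d$. A direction $\theta$ is represented by $u=n\frac d\lambda(1-\sin\theta)$, a point of the circle $\TT=\RR/n\ZZ$. This is $n$ times the variable $\tau$ of \cite{TEN}. All distances between directions are taken on $\TT$.

After a known phase is removed from each sensor, the steering vector $\bs a(u)$ has entries $e^{-\jj2\pi lu/n}$, and the snapshots are
$$\bs x(t)=\sum_k\bs a(u_k)s_k(t)+\bs\varepsilon(t),\qquad t=1,\dots,T.$$
Here $s_k(t)\sim\mathcal{CN}(0,p_k)$ and $\bs\varepsilon(t)\sim\mathcal{CN}(\bs0,\sigma^2\bs I)$ are all independent, and $\sigma\ge0$. The spectrum of the scene is the measure $s=\sum_kp_k\delta_{u_k}$.

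Fix $1<\kappa\le2$ and an integer $1\le K\le n/\kappa$. Let $\mathcal C(K,p)$ be the class of scenes with at most $K$ sources, at mutual distances at least $\kappa$, with total power at most $Kp$. The separation used in \cite{TEN} is $\kappa=2$. For an integer $f_h\ge n$, let $\rho=f_h/n$ and
$$K_h(u)=\frac1n\sum_{|l|\le f_h}\Big(1-\frac{|l|}{f_h+1}\Big)e^{\jj2\pi lu/n}.$$
Then $\|K_h\|_{L_1}=1$, and $\|K_h'\|_{L_1}\le2\pi\rho$ by Bernstein's inequality. The error $\|K_h*(\hat s-s)\|_{L_1}$ is unchanged by the passage from $\tau$ to $u$.

For a measure $\mu$ on $\TT$, let $(\bs F\mu)_l=\int e^{-\jj2\pi lu/n}d\mu(u)$ for $|l|<n$. Every $1\le l<n$ can be written as $l_2-l_1$ with $l_1\in\mathcal S_1$ and $l_2\in\mathcal S_2$: choose $l_1\equiv-l \pmod N$ and note that $0<l+l_1<2n$. We use the lag estimates
$$\hat r_l=\frac1T\sum_{t=1}^Tx_{l_2}(t)\overline{x_{l_1}(t)},\qquad \hat r_{-l}=\overline{\hat r_l}.$$
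The two sensors are distinct, so $\EE\hat r_l=(\bs Fs)_l$ whatever the noise power. The zero lag is not used.

\section{Direction of Arrival Estimation with Finitely Many Snapshots}\label{sec:upper}
We first define the estimator. We then bound its error by a norm of the correlation error, and finally estimate that norm.

\subsection{Semidefinite Programming and Local Averaging}
Let $\bs D$ be the beamformer of the virtual array on a grid of step $1/2$, with the zero lag left out:
$$(\bs D\bs r)_k=\frac1n\sum_{0<|l|<n}r_le^{\jj\pi lk/n},\qquad k\in\ZZ/2n\ZZ .$$
Put $\vartheta=1-1/\kappa$. Given an integer $1\le m\le K$, let $\tilde s$ be any solution of
\begin{equation}\label{opt}
\min_{\mu\ge0}\ \|\bs D(\bs F\mu-\hat{\bs r})\|_{(m)}+\eta\,\mu(\TT),\qquad \eta=\frac{\vartheta m}{2n}.
\end{equation}
This is a semidefinite program. By the Carath\'eodory--Toeplitz theorem, the vectors $\bs F\mu$ with $\mu\ge0$ correspond to the positive semidefinite $n\times n$ Toeplitz matrices, and $\|\bs g\|_{(m)}=\min_{y\ge0}\{my+\sum_k(|g_k|-y)_+\}$. An optimal matrix is singular, since otherwise its diagonal could be reduced. Hence $\tilde s$ is obtained from it by root finding.

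Fix a smooth function $w\ge0$ supported in $[-\frac12,\frac12]$ with $\sum_{i\in\ZZ}w(u-i/2)=1$. The $2n$ windows $w_i(u)=w(u-i/2)$ form a partition of unity on $\TT$. In each window we compute the mass and the centroid of $\tilde s$:
\begin{equation}\label{eq:centroid}
\alpha_i=\int w_i\,d\tilde s,\qquad v_i=\frac i2+\frac1{\alpha_i}\int\Big(u-\frac i2\Big)w_i(u)\,d\tilde s(u),
\end{equation}
with $v_i=i/2$ if $\alpha_i=0$. Our estimator uses $m=K$ and is
\begin{equation}\label{eq:est}
\hat s=\sum_{i\in I}\alpha_i\delta_{v_i},
\end{equation}
where $I$ indexes the $2K$ largest masses. It depends on $K$ and $\kappa$, but not on $p$, $\sigma^2$ or $f_h$.

\subsection{Local Stability}
Let $s\in\mathcal C(K,p)$ and $\nu=\tilde s-s$. Define
$$\bs z=\bs D(\hat{\bs r}-\bs Fs),\qquad g_k=(\bs D\bs F\nu)_k+\frac{\nu(\TT)}n,\qquad G_i=\sum_{k\in\ZZ}\frac{|g_k|}{(1+|k-i|)^2},$$
where $g_k$ is extended periodically. By orthogonality of the discrete exponentials, every trigonometric polynomial $Q$ on $\TT$ of degree less than $n$ satisfies
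\begin{equation}\label{eq:quad}
\int Q\,d\nu=\frac12\sum_{k=0}^{2n-1}Q(k/2)\,g_k .
\end{equation}

\begin{lemma}\label{lem:program}
The vector $\bs G=(G_0,\dots,G_{2n-1})$ satisfies $\|\bs G\|_{(m)}\le C\|\bs z\|_{(m)}$.
\end{lemma}
\noindent\textbf{Proof:} Put $\bs g^\circ=\bs D\bs F\nu$. Comparing the objective in \eqref{opt} at $\tilde s$ and at $s$ gives $\|\bs g^\circ-\bs z\|_{(m)}+\eta\nu(\TT)\le\|\bs z\|_{(m)}$. Therefore
\begin{equation}\label{eq:basic}
\|\bs g^\circ\|_{(m)}+\eta\nu(\TT)\le2\|\bs z\|_{(m)}.
\end{equation}
To bound $\nu(\TT)$ from below we use the MUSIC null spectrum. Let $\bs v(u)=(e^{-\jj2\pi lu/n})_{l=0}^{n-1}$, let $\bs P$ project onto the orthogonal complement of the vectors $\bs v(u_k)$, and let $Q(u)=\|\bs P\bs v(u)\|_2^2/n$. Then $0\le Q\le1$, $Q$ vanishes at the sources, and its mean is $\bar Q=\mr{tr}(\bs P)/n\ge\vartheta$. By \eqref{eq:quad},
$$0\le\int Q\,d\tilde s=\int Q\,d\nu\le\bar Q\nu(\TT)+\tfrac12\|\bs g^\circ\|_1\le\bar Q\nu(\TT)+\frac nm\|\bs g^\circ\|_{(m)}.$$
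Thus $\eta\nu(\TT)\ge-\frac12\|\bs g^\circ\|_{(m)}$. With \eqref{eq:basic}, this gives $\|\bs g^\circ\|_{(m)}\le4\|\bs z\|_{(m)}$ and $\eta|\nu(\TT)|\le2\|\bs z\|_{(m)}$. Hence $\|\bs g\|_{(m)}\le8\|\bs z\|_{(m)}/\vartheta$. Finally, $\bs G$ is a combination of cyclic shifts of $(|g_k|)$ with summable weights, and the norm is shift invariant. $\square$

The next lemma says that $G_i$ controls the error in the $i$th window. It relies on the positivity of $\tilde s$ and is proved in the Appendix.

\begin{lemma}\label{lem:local}
Let $\psi$ be a real $C^2$ function supported in $|u-i/2|\le\frac12$, with $|\psi|,|\psi'|,|\psi''|\le1$. Then $|\int\psi\,d\nu|\le CG_i$.
\end{lemma}

Let $\alpha_i^0=\int w_i\,ds$ and $I_0=\{i:\alpha_i^0>0\}$. Since $\kappa>1$, a window $i\in I_0$ contains exactly one source, which we call $u(i)$. Each source has positive weight in at most two windows. So $|I_0|\le2K$ and $s=\sum_{i\in I_0}\alpha_i^0\delta_{u(i)}$. Applying Lemma \ref{lem:local} to constant multiples of $w_i$ and $(u-u(i))w_i$ gives
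\begin{equation}\label{eq:local}
|\alpha_i-\alpha_i^0|\le CG_i\ \text{ for all } i,\qquad \alpha_i|v_i-u(i)|\le CG_i\ \text{ for } i\in I_0 .
\end{equation}

\subsection{Noise Statistics and the Error Bound}
We use the following standard concentration bound, whose short proof is in the Appendix.

\begin{lemma}\label{lem:conc}
Let $(\bs X_t,\bs Y_t)$, $t\le T$, be independent copies of a pair of zero-mean, jointly circular Gaussian vectors with covariances $\bs R_X$ and $\bs R_Y$. For any matrix $\bs B$ and $2\le q\le T$,
$$\Big[\frac1T\sum_{t=1}^T\big(\bs Y_t^*\bs B\bs X_t-\EE\bs Y_t^*\bs B\bs X_t\big)\Big]_q\le C\|\bs B\|_F\sqrt{\frac{q\|\bs R_X\|\|\bs R_Y\|}T}.$$
\end{lemma}

Both the upper and the lower bound are expressed through the function
\begin{equation}\label{eq:V}
V(y)=Kp^2+p\sigma^2\min\Big\{1,\frac{yK}{\min(M,N)}\Big\}+\frac{y\sigma^4}{MN}.
\end{equation}
We also put $\Lambda=\log(en/K)$, so that $\Lambda\ge1$.

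\begin{lemma}\label{lem:noise}
If $q\ge2$ and $T\ge q+\Lambda$, then $\big[\|\bs z\|_{(K)}\big]_q\le CK\sqrt{qV(\Lambda)/T}$.
\end{lemma}
\noindent\textbf{Proof:} Split the output of each subarray into its signal and noise parts. This splits $\hat{\bs r}-\bs Fs$ into four centered terms. Let $\bs e$ be one of them, formed from a part $\bs X$ on $\mathcal S_2$ and a part $\bs Y$ on $\mathcal S_1$, and let $\bs z'=\bs D\bs e$. We bound $\bs z'$ in two ways.

Let $P_X$ and $P_Y$ be the variances per sensor. They are at most $Kp$ for a signal part and equal to $\sigma^2$ for a noise part. The scalar case of Lemma \ref{lem:conc} gives $[e_l]_q\le C\sqrt{qP_XP_Y/T}$. Also $\|\bs z'\|_{(K)}^2\le K\|\bs z'\|_2^2=\frac{2K}n\sum_{0<|l|<n}|e_l|^2$. By Minkowski's inequality with exponent $q/2$,
\begin{equation}\label{eq:first}
\big[\|\bs z'\|_{(K)}\big]_q\le CK\sqrt{\frac qT\cdot\frac{P_XP_Y}K}.
\end{equation}
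Next, $z'_k$ is twice the real part of an average as in Lemma \ref{lem:conc}, where $\bs B$ has $n-1$ nonzero entries of modulus $1/n$. For $2\le q'\le T$ this gives
\begin{equation}\label{eq:point}
[z_k']_{q'}\le C\sqrt{\frac{q'\|\bs R_X\|\|\bs R_Y\|}{nT}},
\end{equation}
an estimate of the type used in \cite{ELMM,Sarangi}. Take $q'=q+\Lambda\le2q\Lambda$. H\"older's inequality gives $\|\bs z'\|_{(K)}\le K^{1-1/q'}\|\bs z'\|_{q'}$, and $(2n/K)^{1/q'}\le e$. Therefore
\begin{equation}\label{eq:second}
\big[\|\bs z'\|_{(K)}\big]_q\le CK\sqrt{\frac qT\cdot\frac{\Lambda\|\bs R_X\|\|\bs R_Y\|}n}.
\end{equation}
For the signal--signal term, \eqref{eq:first} gives the first term of $V(\Lambda)$. For the noise--noise term, \eqref{eq:second} gives the third. For the two mixed terms we take the smaller of the two bounds. The norm of a signal covariance is at most its trace, which is at most $2\max(M,N)Kp$, and we obtain the second term. $\square$

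\begin{theorem}\label{thm:upper}
Let $s\in\mathcal C(K,p)$, $\sigma\ge0$, $q\ge2$ and $T\ge q+\Lambda$. With probability at least $1-e^{-q}$, the estimator \eqref{eq:est} satisfies
$$\|K_h*(\hat s-s)\|_{L_1}\le C\,\frac{f_h}{MN}\,K\sqrt{\frac{qV(\Lambda)}T}$$
for all $f_h\ge MN$ simultaneously. The expected error obeys the same bound with $q=2$. The constant $C$ depends only on $\kappa$.
\end{theorem}
\noindent\textbf{Proof:} We have
$$\hat s-s=\sum_{i\in I_0}\big(\alpha_i\delta_{v_i}-\alpha_i^0\delta_{u(i)}\big)+\sum_{i\in I\setminus I_0}\alpha_i\delta_{v_i}-\sum_{i\in I_0\setminus I}\alpha_i\delta_{v_i}.$$
By \eqref{eq:local}, the $i$th term of the first sum contributes at most
$$|\alpha_i-\alpha_i^0|+\alpha_i|v_i-u(i)|\,\|K_h'\|_{L_1}\le C\rho G_i$$
to the error. In the second sum $\alpha_i^0=0$, so $\alpha_i\le CG_i$. The third sum has no more mass than the second, because $|I_0|\le|I|$ and $I$ holds the largest masses. Since $|I\cup I_0|\le4K$, Lemma \ref{lem:program} yields
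$$\|K_h*(\hat s-s)\|_{L_1}\le C\rho\|\bs G\|_{(K)}\le C\rho\|\bs z\|_{(K)}.$$
Lemma \ref{lem:noise} and Markov's inequality finish the proof. $\square$

\noindent\textbf{Remarks:}
\begin{enumerate}
\item If $\sigma^2\le Kp$, then $V(\Lambda)\le3Kp^2$, because $K\Lambda\le n$. The error relative to $Kp$ is then of order $\rho\sqrt{K/T}$ at most.
\item In \cite{TEN} the target spectrum carries the empirical source powers. By Lemma \ref{lem:conc}, its total variation distance from $s$ has $[\,\cdot\,]_q$ norm at most $CKp\sqrt{q/T}$. So the theorem holds for that target too.
\item The condition $\kappa>1$ is asymptotically sharp. No two sensor indices differ by a nonzero multiple of $MN+M$. Hence $MN+M$ equispaced sources of equal power, whose spacing is $N/(N+1)$, give the same covariance after any rotation of $\TT$.
\end{enumerate}

\section{Lower Bound via Masking Sources}\label{sec:lower}
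The first subarray sees a direction $u$ only modulo $N$, and the second sees it only modulo $M$. We use this twice. We perturb four sources so that only the correlation between the subarrays changes. We then add distant sources that fall into the same beams and hide this change.

\subsection{An Identity Between Four Steering Vectors}
Let $(M',N')=(M,2N)$ if $M<N$, and $(M',N')=(2M,N)$ otherwise. The \emph{quadruple} at $u$ consists of the points $u$, $u+M'$, $u+N'$, $u+M'+N'$. Define
$$\bs b_1(u)=\bs a(u)-\bs a(u+M'),\qquad \bs b_2(u)=\bs a(u)-\bs a(u+N').$$
The vector $\bs b_1$ vanishes on $\mathcal S_2$. Hence it has period $N$, and $\|\bs b_1\|_2^2\le4N$. Likewise $\bs b_2$ vanishes on $\mathcal S_1$, has period $M$, and $\|\bs b_2\|_2^2\le8M$. Both are band-limited to $[-2,0]$.

The periodicity of $\bs b_1$ gives $\bs a(u+M'+N')=\bs a(u)-\bs b_1(u)-\bs b_2(u)$. Write $\bs\Pi(u)=\bs a(u)\bs a(u)^*$. Expanding the four products, we obtain
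\begin{equation}\label{eq:H}
\bs H(u):=\bs\Pi(u)+\bs\Pi(u+M'+N')-\bs\Pi(u+M')-\bs\Pi(u+N')=\bs b_1(u)\bs b_2(u)^*+\bs b_2(u)\bs b_1(u)^*.
\end{equation}

We call $\{v,v+M'\}$ a \emph{masking pair of the first kind at $x$} if $v\equiv x\pmod N$. Such a pair satisfies
\begin{equation}\label{eq:pair}
\bs\Pi(v)+\bs\Pi(v+M')\succeq\tfrac12\bs b_1(v)\bs b_1(v)^*=\tfrac12\bs b_1(x)\bs b_1(x)^*.
\end{equation}
A \emph{masking pair of the second kind at $y$} is $\{v,v+N'\}$ with $v\equiv y\pmod M$. It satisfies the same inequality with $\bs b_2(y)$. The next lemma, proved in the Appendix, shows that many such pairs fit into a separated scene. Put $c_0=1/1000$.

\begin{lemma}\label{lem:place}
Let $M,N\ge1000$ and let $U_0$ be a nonempty set of integer points of $\TT$. Prescribe integers $0\le n_1(x)\le c_0M$ for $x\in\frac13\ZZ/N\ZZ$, and $0\le n_2(y)\le c_0N$ for $y\in\frac13\ZZ/M\ZZ$. Then one can choose $U\subset U_0$ with $|U|\ge c_0|U_0|$, $n_1(x)$ pairs of the first kind at each $x$, and $n_2(y)$ pairs of the second kind at each $y$, so that all points of these pairs and of the quadruples at $u\in U$ are at mutual distances at least $3$.
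\end{lemma}

Place a source of power $p$ at every point of every masking pair. Let $\bs J$ be the covariance of these sources together with the noise. For $\sigma>0$, put $\|\bs b\|_J^2=\bs b^*\bs J^{-1}\bs b$. From \eqref{eq:pair} and $\bs J\succeq\sigma^2\bs I$,
\begin{equation}\label{eq:mask}
\|\bs b_1(x)\|_J^2\le\min\Big\{\frac2{pn_1(x)},\frac{4N}{\sigma^2}\Big\},\qquad
\|\bs b_2(y)\|_J^2\le\min\Big\{\frac2{pn_2(y)},\frac{8M}{\sigma^2}\Big\}.
\end{equation}

Consider two scenes that contain the masking sources. Their covariances satisfy $\bs R_0,\bs R_1\succeq\bs J$. With $\bs\Delta=\bs R_1-\bs R_0$, the two Kullback--Leibler divergences between the laws of $T$ snapshots add up to $T\,\mr{tr}(\bs R_0^{-1}\bs\Delta\bs R_1^{-1}\bs\Delta)$. Since $\bs R_0^{-1},\bs R_1^{-1}\preceq\bs J^{-1}$, each of them satisfies
\begin{equation}\label{eq:KL}
\mr{KL}\le T\|\bs J^{-1/2}\bs\Delta\bs J^{-1/2}\|_F^2.
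\end{equation}
We derive all divergence bounds for $\sigma>0$. Where $\sigma=0$ is allowed, they extend to it by letting $\sigma\downarrow0$, because the divergence is lower semicontinuous under weak convergence.

\subsection{The Minimax Error}
To move sources off the grid, we need \eqref{eq:mask} between grid points and for derivatives. The following sampling inequality, proved in the Appendix, provides this.

\begin{lemma}\label{lem:sample}
Let $f$ be a finite sum of exponentials that is band-limited to $[-2,0]$. For every real $t$,
$$|f(t)|^2+|f'(t)|^2\le C\sum_{x\in\frac13\ZZ}e^{-c|x-t|^{2/3}}|f(x)|^2.$$
\end{lemma}

\begin{theorem}\label{thm:lower}
There are absolute constants $C_0,c>0$ with the following property. Let $M,N,K\ge C_0$, and suppose that
\begin{equation}\label{eq:either}
K\ge C_0(M+N)\qquad\text{or}\qquad (M+N)p\le e^{\sqrt K}\sigma^2 .
\end{equation}
Let $T\ge1$ and $f_h\ge MN$. For every estimator $\hat s$, even one that knows $p$, $\sigma^2$ and $f_h$, there is a scene $s$ with at most $K$ sources, all of power $p$ and at mutual distances at least $2$, such that
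$$\EE\|K_h*(\hat s-s)\|_{L_1}\ge cK\min\Big\{p,\ \frac{f_h}{MN}\sqrt{\frac{V(1)}T}\Big\}.$$
\end{theorem}
\noindent\textbf{Proof:} We use Assouad's method \cite{Tsy}.

\emph{Step 1: the scenes.} Put $k_0=\lfloor K/100\rfloor$. If $M<N$, let
$$B=\min\{k_0,\lfloor c_0M\rfloor\},\qquad A=\min\{\lfloor k_0/B\rfloor,\lfloor c_0N\rfloor\}.$$
If $M>N$, let $A=\min\{k_0,\lfloor c_0N\rfloor\}$ and $B=\min\{\lfloor k_0/A\rfloor,\lfloor c_0M\rfloor\}$. Since $K\le MN$, in both cases $cK\le AB\le k_0$. Also $B/M+A/N\ge c\min\{1,K/\min(M,N)\}$. It follows that
\begin{equation}\label{eq:V0}
V_0:=\Big(pB+\frac{\sigma^2}N\Big)\Big(pA+\frac{\sigma^2}M\Big)\ge cV(1).
\end{equation}
Let $U_0$ be the set of integer points whose residue modulo $N$ is in $[0,A)$ and whose residue modulo $M$ is in $[0,B)$. By the Chinese remainder theorem, $|U_0|=AB$. Write $|x|_N$ for the distance from $x$ to $N\ZZ$, and set
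$$n_1(x)=\Big\lceil\frac B{(1+|x|_N/A)^2}\Big\rceil\ \text{ if }|x|_N\le2k_0,\qquad
n_2(y)=\Big\lceil\frac A{(1+|y|_M/B)^2}\Big\rceil\ \text{ if }|y|_M\le2k_0,$$
with the value zero elsewhere. Then $\sum_xn_1(x)\le12k_0+1+B(1+6A)\le20k_0$, and the same bound holds for $n_2$. Lemma \ref{lem:place} gives masking pairs and a set $U$ with $|U|\ge cK$.

Let $0<\epsilon\le1$. For $\zeta\in\{0,1\}^U$, the scene $s_\zeta$ has sources of power $p$ at the masking pairs and at the quadruples, with two points of each quadruple displaced:
\begin{itemize}
\item if $\zeta_u=0$, the points $u$ and $u+M'+N'$ are moved by $+\epsilon$;
\item if $\zeta_u=1$, the points $u+M'$ and $u+N'$ are moved by $+\epsilon$.
\end{itemize}
Each scene has at most $84k_0\le K$ sources, at mutual distances at least $2$.

\emph{Step 2: neighboring scenes are hard to distinguish.} Let $t\in[0,A]$. Lemma \ref{lem:sample}, applied to the coordinates of $\bs J^{-1/2}\bs b_1$, gives
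$$\|\bs b_1(t)\|_J^2+\|\bs b_1'(t)\|_J^2\le C\sum_{x\in\frac13\ZZ}e^{-c|x-t|^{2/3}}\|\bs b_1(x)\|_J^2.$$
By \eqref{eq:mask}, the right side is at most $CN/\sigma^2$. We claim that it is also at most $C/(pB)$.

If $n_1(x)>0$, then $|x|_N\le A+|x-t|$ gives $\|\bs b_1(x)\|_J^2\le2(2+|x-t|)^2/(pB)$. These terms contribute at most $C/(pB)$. Under the first condition in \eqref{eq:either} there are no other terms, because $2k_0\ge M+N$. Under the second, every remaining term has $|x-t|>k_0$ and $\|\bs b_1(x)\|_J^2\le4e^{\sqrt K}/p$. Together they contribute at most $Ce^{\sqrt K-cK^{2/3}}/p\le C/(pK)\le C/(pB)$. This proves the claim.

The same argument applies to $\bs b_2$ on $[0,B]$. By periodicity, for $u\in U$ and $t\in[u,u+1]$,
$$\|\bs b_1(t)\|_J^2+\|\bs b_1'(t)\|_J^2\le\frac C{pB+\sigma^2/N},\qquad
\|\bs b_2(t)\|_J^2+\|\bs b_2'(t)\|_J^2\le\frac C{pA+\sigma^2/M}.$$
By \eqref{eq:H}, it follows that $\|\bs J^{-1/2}\bs H'(t)\bs J^{-1/2}\|_F\le C/\sqrt{V_0}$. If $\zeta$ and $\zeta'$ differ only at $u$, their covariances differ by $\pm p(\bs H(u+\epsilon)-\bs H(u))$. So \eqref{eq:KL} yields
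\begin{equation}\label{eq:KLn}
\mr{KL}\le CTp^2\epsilon^2/V_0 .
\end{equation}

\emph{Step 3: the error dominates a sum of scalar errors.} Fix a real Schwartz function $\gamma$, band-limited to $[-\frac12,\frac12]$, with $\gamma'(0)=1$. For $u\in U$, let $\Gamma_u(t)=\sum_{k\in\ZZ}\gamma(\rho(t-u+kn))$. This is a trigonometric polynomial of degree at most $f_h/2$. Since $\rho\ge1$ and $U$ consists of integer points, $\sum_u|\Gamma_u(t)|\le C$.

On polynomials of this degree, the map $\Gamma\mapsto\Gamma-K_h*\Gamma$ has the multiplier $\mr{dist}(l/(f_h+1),\ZZ)$. The Fourier coefficients of $\mr{dist}(\cdot,\ZZ)$ have absolute sum $1/2$. So the map is a combination of translations, with norm at most $1/2$ in $L_\infty$. By the Neumann series, every such $\Gamma$ equals $K_h*\psi$ with $\|\psi\|_{L_\infty}\le2\|\Gamma\|_{L_\infty}$. Apply this to a sum of the $\Gamma_u$ with suitable unimodular coefficients. For every finite measure $\mu$, signed or complex, we get
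\begin{equation}\label{eq:dom}
\sum_{u\in U}\Big|\int\Gamma_u\,d\mu\Big|\le C\|K_h*\mu\|_{L_1}.
\end{equation}

Choose $0<c_1\le1$ so that $\gamma'\ge3/4$ on $[0,c_1]$, and suppose $\rho\epsilon\le c_1$. Let $\zeta,\zeta'$ differ only at $u$. Up to sign, $\int\Gamma_u\,d(s_\zeta-s_{\zeta'})$ equals $p(\gamma(\rho\epsilon)-\gamma(0))$ plus increments that come from the other three points of the quadruple and from periodic copies. Those points are at least $\min(M,N)$ away from $u$, so their increments total at most $Cp\rho\epsilon/\min(M,N)$. For $C_0$ large,
\begin{equation}\label{eq:gap}
\Big|\int\Gamma_u\,d(s_\zeta-s_{\zeta'})\Big|\ge\frac{p\rho\epsilon}2.
\end{equation}

\emph{Step 4: conclusion.} Take $\epsilon=\min\{c_1/\rho,\ c_2\sqrt{V_0/T}/p\}$, with $c_2$ so small that \eqref{eq:KLn} is at most $1/2$. By Pinsker's inequality, the laws under neighboring scenes are within $1/2$ in total variation. Then \eqref{eq:gap} implies
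$$\EE_\zeta\Big|\int\Gamma_u\,d(\hat s-s_\zeta)\Big|+\EE_{\zeta'}\Big|\int\Gamma_u\,d(\hat s-s_{\zeta'})\Big|\ge\frac{p\rho\epsilon}4.$$
Average over $\zeta$, sum over $u$, and use \eqref{eq:dom}. The average expected error is at least $c|U|p\rho\epsilon$. The theorem follows from $|U|\ge cK$ and \eqref{eq:V0}. $\square$

\begin{corollary}\label{cor:main}
Let $M,N\ge C_0$, $C_0(M+N)\le K\le MN/\kappa$ and $0\le\sigma^2/p\le MN/\log(eMN/K)$. Then \eqref{eq:headline} holds for all $T\ge1$ and $f_h\ge MN$, with the supremum over $\mathcal C(K,p)$ and constants that depend only on $\kappa$.
\end{corollary}
\noindent\textbf{Proof:} Here $V(1)\asymp V(\Lambda)\asymp Kp^2+p\sigma^2$, so Theorem \ref{thm:lower} gives the lower bound. The zero estimator has error at most $Kp$, which settles the upper bound when the minimum in \eqref{eq:headline} equals $1$. Otherwise $T\ge K\ge2+\Lambda$, and Theorem \ref{thm:upper} applies. $\square$

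\noindent\textbf{Remark:} Whenever both theorems apply, they determine the minimax error within a factor of order $\sqrt\Lambda$, since $V(\Lambda)\le\Lambda V(1)$. They determine it up to constants if $\sigma^2\le Kp$, even with fewer sources than sensors. The lower bound covers all functions of the raw snapshots, including maximum likelihood and methods that use the lags beyond $MN$.

\section{Extension: Detecting Every Source}\label{sec:count}
A small total error still allows a few sources to be missed. We now ask for all of them. Let $\mathcal C'(K,p)$ consist of the scenes in $\mathcal C(K,p)$ whose powers lie in $[p/2,p]$. A procedure \emph{succeeds} if it returns as many points as there are sources, one within distance $1/4$ of each source. Define
$$W=\Big(\min(K,M)+\frac{\sigma^2}{Np}\Big)\Big(\min(K,N)+\frac{\sigma^2}{Mp}\Big).$$
Our detector solves \eqref{opt} with $m=1$ and computes \eqref{eq:centroid}. It keeps the centroids with $\alpha_i\ge p/8$. Whenever two of them are within distance $1/2$, it discards one.

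\begin{theorem}\label{thm:count}
Let $\sigma\ge0$.
\begin{enumerate}
\item[(a)] If $0<\delta<1$ and $T\ge CW\log(MN/\delta)$, the detector succeeds with probability at least $1-\delta$ for every scene in $\mathcal C'(K,p)$.
\item[(b)] Let $M,N,K\ge C_0$. Any procedure that returns the correct number of sources with probability at least $2/3$ throughout $\mathcal C'(K,p)$ needs $T\ge cW$. Any procedure that succeeds with that probability needs
$$T\ge cW\log\Big(2+\frac K{M+N}\Big).$$
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof:} (a) The large sieve inequality \cite{MV} states that a matrix $(e^{-\jj2\pi l\tau_k})$ with $L$ consecutive indices $l$, and with nodes $\tau_k$ that are $\Delta$ apart modulo one, has squared norm at most $L+1/\Delta$. Taking $L=2n$ and $\Delta=1/n$, the signal covariance of either subarray has norm at most $3np$. Combining this with the trace bound, the full covariances of the two subarrays have norms at most $3Np\min(K,M)+\sigma^2$ and $3Mp\min(K,N)+\sigma^2$. Their product is at most $9np^2W$.

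Apply \eqref{eq:point} to the full outputs with $q'=\log(2n/\delta)$, which is at most $T$ because $W\ge1$. Markov's inequality and a union bound give $\|\bs z\|_{(1)}\le Cp\sqrt{Wq'/T}$ with probability at least $1-\delta$. By Lemma \ref{lem:program}, all the errors in \eqref{eq:local} are then at most $p/64$, provided the constant in (a) is large enough.

Every source has a window with $\alpha_i^0\ge p/4$, and its centroid is kept. No window outside $I_0$ is kept. Every kept centroid satisfies $|v_i-u(i)|\le1/8$. So centroids of the same source are within $1/4$ of each other, and those of different sources are more than $3/4$ apart. Hence the detector succeeds.

(b) Let $k_0=\lfloor K/100\rfloor$, $L=\max\{1,\lfloor k_0/(M+N)\rfloor\}$ and $U_0=\{0,\dots,L-1\}$. On the residues of $U_0$ put $n_1=\min\{k_0,\lfloor c_0M\rfloor\}$ and $n_2=\min\{k_0,\lfloor c_0N\rfloor\}$, and put zero elsewhere. Lemma \ref{lem:place} gives a set $U$ and a configuration of at most $8k_0\le K$ points.

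Let the scene $s_*$ have power $p$ at the masking pairs and power $p/2$ at the quadruples. For $u\in U$, let
$$s_u=s_*+\frac p2\big(\delta_u+\delta_{u+M'+N'}-\delta_{u+M'}-\delta_{u+N'}\big).$$
All these scenes belong to $\mathcal C'(K,p)$, and $s_u$ has two sources fewer than $s_*$. Their covariances differ by $\frac p2\bs H(u)$. By \eqref{eq:H}, \eqref{eq:mask} and \eqref{eq:KL}, the divergence between $s_u$ and $s_*$ is at most
$$Tp^2\|\bs b_1(u)\|_J^2\|\bs b_2(u)\|_J^2\le CT/W.$$
Correct counting with probability $2/3$ forces a total variation distance of at least $1/3$. Pinsker's inequality then gives $T\ge cW$.

The events of success for different $s_u$ are disjoint. By Fano's inequality \cite{Tsy}, their average probability is at most $(CT/W+\log2)/\log|U|$. If $|U|\ge8$, this gives $T\ge cW\log|U|$, and the last claim follows from $|U|\ge c_0L$. If $|U|<8$, then $K/(M+N)$ is bounded, and the claim follows from $T\ge cW$. $\square$

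\noindent\textbf{Remark:} For fixed $\delta$, the bounds for success agree up to constants when $K\ge(M+N)^{1+a}$ with fixed $a>0$. Part (a) is of the order suggested by the spectral norm analysis of \cite{ELMM}; the main new statement is part (b). For $K\le\min(M,N)$ it shows that a noiseless co-prime array needs order $K^2$ snapshots to count the sources. A noiseless uniform array with the same number of sensors needs one snapshot, by Prony's method.

\section{Conclusions and Future Work}
We replaced the super resolution bound of \cite{TEN} by one that is linear in the super resolution factor, holds down to the critical separation, and does not use the noise power. A matching lower bound gives the minimax error of the co-prime array. At moderate noise levels, estimating the spectrum takes order $K$ snapshots, while counting the sources takes order $\min(K,M)\min(K,N)$, up to a logarithm.

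Several questions remain. A factor $\sqrt{\log(eMN/K)}$ may separate our bounds at extremely low signal to noise ratios, and also when $K<\min(M,N)$ and $\sigma^2>Kp$. The lower bounds concern worst-case scenes and large arrays. We have not optimized the constants or tested the estimator numerically. Finally, the identity \eqref{eq:H} is specific to the co-prime geometry, and it would be useful to know whether an approximate version gives the same rates for nested arrays.

\appendix

\noindent\textbf{Proof of Lemma \ref{lem:local}:}

We construct a band-limited majorant of $\psi$ that touches it at every source, in the manner of the classical Chebyshev--Markov inequalities. Extend all measures periodically to $\RR$. If $\phi$ is a Schwartz function band-limited to $[-1,1]$, its periodization has degree less than $n$. So \eqref{eq:quad} gives
\begin{equation}\label{eq:quadR}
\int_\RR\phi\,d\nu=\frac12\sum_{k\in\ZZ}\phi(k/2)g_k.
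\end{equation}

Let $\Omega$ be the interval centered at zero of length $(1+1/\kappa)/2$, which lies strictly between $1/\kappa$ and $1$. Ingham's inequality \cite{Ingham} states that
$$\int_\Omega\Big|\sum_vc_ve^{\jj2\pi v\xi}\Big|^2d\xi\ge c\sum_v|c_v|^2$$
whenever the real numbers $v$ are at least $\kappa$ apart, with $c$ depending only on $\kappa$.

Fix $t\in\RR$. Let $Z$ be the set of sources in $(t-\kappa,t+\kappa)$, so that $|Z|\le2$. Apply Ingham's inequality to $t$ together with the sources outside $Z$. The exponential indexed by $t$ has distance at least $\sqrt c$ in $L_2(\Omega)$ from the closed span of the others. By duality, there is a function band-limited to $\Omega$, with $L_2$ norm at most $C$, that equals $1$ at $t$ and vanishes at the sources outside $Z$. Take its real part. Multiply it by $\chi(u-t)$, where $\chi$ is a fixed real Schwartz function with $\chi(0)=1$ and a sufficiently narrow band. We obtain a real Schwartz function $E$, band-limited to $[-\frac12,\frac12]$, with the same interpolation properties and
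$$|E(u)|+|E'(u)|+|E''(u)|\le C(1+|u-t|)^{-3}.$$
In particular $E\ge1/2$ on $|u-t|\le\delta_0$, for some $0<\delta_0\le1/2$ that depends only on $\kappa$.

A smooth partition of unity splits $\psi$ into a bounded number of pieces with bounded $C^2$ norms. We may thus assume that $\psi$ is supported in $|u-t|\le\delta_0/2$, for some $t$ with $|t-i/2|\le1$. Let $f=\psi/E^2$ on this interval and $f=0$ elsewhere. Then $f$ has bounded $C^2$ norm, and $\psi=E^2f$ on $\RR$.

Let $P$ be the polynomial of degree less than $2|Z|$ that matches $f$ and $f'$ on $Z$, with $P=0$ if $Z$ is empty. Its coefficients in powers of $u-t$ are bounded, because the nodes are within $2$ of $t$ and more than $1$ apart. With $\omega(u)=\prod_{v\in Z}(u-v)^2$, we have
$$|f(u)-P(u)|\le C_1\omega(u)\qquad\text{for all }u\in\RR,$$
where $C_1$ depends only on $\kappa$. Within distance $1/2$ of a node this follows from Taylor's theorem. Elsewhere it follows from $\omega(u)\ge c(1+|u-t|)^{2|Z|}$.

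The Schwartz function $\phi=E^2(P+C_1\omega)$ is band-limited to $[-1,1]$, and $|\phi(u)|\le C(1+|u-t|)^{-2}$. It satisfies $\phi\ge\psi$, with equality at every source. Since $\tilde s\ge0$, \eqref{eq:quadR} gives $\int\psi\,d\nu\le\int\phi\,d\nu\le CG_i$. The same argument applies to $-\psi$. $\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:conc}:}

Write $\bs X_t=\bs A_1\bs\xi_t$ and $\bs Y_t=\bs A_2\bs\xi_t$, where $\bs\xi_t$ is standard circular Gaussian. Then $\bs Y_t^*\bs B\bs X_t$ is a quadratic form in $\bs\xi_t$. Its real and imaginary parts are Hermitian forms with Frobenius norm at most $v=\|\bs B\|_F\sqrt{\|\bs R_X\|\|\bs R_Y\|}$. After diagonalization, each centered average becomes $T^{-1}\sum_{t,k}\lambda_k(E_{tk}-1)$, where the $E_{tk}$ are independent standard exponential variables and $\sum_k\lambda_k^2\le v^2$. Bernstein's inequality for sub-exponential variables bounds its $[\,\cdot\,]_q$ norm by $Cv(\sqrt{q/T}+q/T)$. Since $q\le T$, the lemma follows. $\square$

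\medskip
\noindent\textbf{Proof of Lemma \ref{lem:place}:}

Divide $\TT$ into six consecutive half-open arcs $\mathcal I_0,\dots,\mathcal I_5$ of equal length, numbered so that $\mathcal I_0$ contains at least $|U_0|/6$ points of $U_0$. We place the first points of the quadruples in $\mathcal I_0$, those of the pairs of the first kind in $\mathcal I_2$, and those of the pairs of the second kind in $\mathcal I_4$. Since $M'+N'+3\le n/6$, points from different families are at least $3$ apart. Within one pair or quadruple, the distances are at least $\min(M,N)$.

Quadruples at integers $u,u'$ come closer than $3$ only if $u-u'\in\{0,\pm M'\}+\{0,\pm N'\}+\{0,\pm1,\pm2\}$. This set has at most $45$ elements. A greedy choice therefore keeps at least $|U_0|/270$ quadruples.

We add the pairs of the first kind one at a time. For a pair at $x$, there are at least $\lfloor M/6\rfloor$ candidates $v\in\mathcal I_2$ with $v\equiv x\pmod N$. A candidate conflicts with an earlier pair starting at $v'$ only if
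$$v-v'\in\{0,\pm M'\}+\{k/3:k\in\ZZ,\ |k|\le8\}.$$
Each of these $51$ differences fixes the residue of $v'$ modulo $N$. At most $c_0M$ earlier pairs have that residue, and each excludes one candidate for that difference. As $51c_0M<\lfloor M/6\rfloor$, some candidate remains. Pairs of the second kind are placed in the same way, with the roles of $M$ and $N$ exchanged. $\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:sample}:}

We use the classical product
$$\beta(x)=\prod_{k\ge1}\frac{\sin(2\pi a_kx)}{2\pi a_kx},\qquad a_k=\frac1{8k^{3/2}}.$$
It is even, $\beta(0)=1$, and it is band-limited to $[-\frac12,\frac12]$ because $\sum_ka_k<1/2$. Every factor has modulus at most $1$, and those with $2\pi a_k|x|\ge e$ have modulus at most $1/e$. Hence $|\beta(x)|\le Ce^{-c|x|^{2/3}}$.

The function $\phi(x)=f(x)\beta(x-t)$ is square integrable and band-limited to $[-\frac52,\frac12]$, an interval of length $3$. Also $\phi(t)=f(t)$ and $\phi'(t)=f'(t)$. The Cauchy--Schwarz inequality in the frequency domain and the sampling theorem give
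$$|f(t)|^2+|f'(t)|^2\le C\|\phi\|_{L_2}^2=\frac C3\sum_{x\in\frac13\ZZ}|\phi(x)|^2,$$
and the bound on $\beta$ completes the proof. $\square$

\end{document}
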